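# Exactness of Kikuchi Approximations for Fixed Kernels and Arbitrary Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pakzad and Anantharam proved that, when every maximal region carries a generic kernel, the Kikuchi method can return the partition function and all the marginals only if the maximal regions form a junction tree. We replace this by a criterion that applies to each fixed product function, each collection of regions and each choice of real overcounting factors. Only the single-variable fields need to be generic. For a positive product function, the true marginals are a stationary point exactly when the factors of the regions meeting each *linked set* of variables sum to one. The condition remains necessary under arbitrary hard constraints.

For all positive pairwise models, and for generic models of higher order, it follows that exactness needs tables as large as those of an optimal junction tree. With the usual factors it needs a junction tree inside the regions. For asymptotically good linear codes it needs regions of linear size. In contrast, some positive models of linear treewidth are solved for all fields by regions of three variables. Finally, in the original setting, we show that on a connected loopy collection of regions, generically, every stationary point of the cluster variation method gives the wrong partition function and the wrong value for every entry of every marginal.

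## 1 Introduction

Decoding, probabilistic inference and statistical mechanics all call for the marginals and the normalizing constant of a product of local functions. The product usually has two parts. The interactions are fixed by the problem and often have a special form. The single-variable factors, or *fields*, carry the data and change from one instance to the next.

**Example 1.** The posterior distribution of a codeword sent over a memoryless channel is proportional to $P(\mathbf x)\prod_i\lambda_i(x_i)$. Here $P$ is the product of the parity-check indicators and $\lambda_i$ is the likelihood of the $i$th output. Only the $\lambda_i$ are random. □

**Example 2.** The Ising model on a grid has pairwise interactions, and it is commonly approximated using the unit squares as regions. Kernels built from pairwise interactions form a set of measure zero among all kernels on the squares. □

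The method of (Kikuchi, 1951) replaces the entropy in the variational free energy by a weighted sum of regional entropies. Generalized belief propagation searches for the stationary points of the resulting functional (Yedidia et al., 2005). The method is exact when the regions come from a junction tree.

The main theorem of (Pakzad and Anantharam, 2003) is a generic converse. If the maximal regions admit no junction tree, then for almost all kernels on those regions the minimizer fails to give *both* the partition function and *all* the marginals (their Theorem 14). Their Theorem 15 allows prescribed zeros, provided that every set of variables is the difference set of two permitted configurations.

These theorems cover neither example. In Example 1 the condition on zeros fails as soon as the minimum distance exceeds one. In Example 2 the entire model lies in a null set. The theorems also leave open whether the partition function alone, or one particular marginal, can be generically correct.

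In this paper we strengthen the result in three ways.

- Theorem 5 gives a criterion for exactness for every fixed product function, with any regions and any real overcounting factors. The only generic parameters are the fields.
- Theorem 8 and Corollary 10 determine how large the regions must be in situations such as Examples 1 and 2. Two further examples show that exactness without a junction tree does occur when a hypothesis of Theorem 8 is dropped.
- Theorem 11 returns to the setting of Pakzad and Anantharam. It improves "some output of the minimizer is wrong" to "every output of every stationary point is wrong", including stationary points on the boundary.

The equations in our criterion first appear in Theorem 13 of (Pakzad and Anantharam, 2003). There they are derived by choosing special kernels, a freedom that we do not have. For a Markov random field, their sufficiency for the entropy identity also follows from the vanishing of the $I$-measure on disconnected sets (Yeung et al., 2002). Our contribution to the criterion is to identify the sets that matter for a given product function and to prove necessity by varying only the fields.

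Several other works treat exactness in particular cases. (Pelizzola, 2005) reviews exactly solvable models, including some that are solvable because of special interactions. (Gelfand and Welling, 2012) construct region graphs that are exact when the interactions are restricted to a tree. For the Bethe approximation there are formulas for the error (Weiss, 2000; Chertkov and Chernyak, 2006). Recently (Watanabe, 2026) studied recovery of the partition function from all complex Bethe fixed points. That paper also shows that, for unfrustrated Ising models, the optimal Bethe value is exact only on forests.

Section 2 fixes the notation and Section 3 proves the criterion. Section 4 relates it to junction trees and to the size of the regions. Section 5 treats the partition function and individual marginals.

## 2 Problem Setup

Let $\mathbf x=(x_i)_{i\in[N]}$, where $[N]=\{0,\dots,N-1\}$ and $x_i$ takes $q_i\ge2$ values. Let $R_0$ be a collection of subsets of $[N]$ with nonnegative kernels $\alpha_a(\mathbf x_a)$, $a\in R_0$. Put $P(\mathbf x):=\prod_a\alpha_a(\mathbf x_a)$, and assume that the support $\Omega$ of $P$ is nonempty.

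A *field* is a vector $\lambda=(\lambda_i(y))_{i,y}$ of positive numbers. Writing $\lambda^{\mathbf x}:=\prod_i\lambda_i(x_i)$, define

$$B^\lambda(\mathbf x):=\frac{P(\mathbf x)\lambda^{\mathbf x}}{Z(\lambda)},\qquad Z(\lambda):=\sum_{\mathbf x}P(\mathbf x)\lambda^{\mathbf x}.$$

The marginal of $B^\lambda$ on a set $s$ is denoted by $B^\lambda_s$.

Let $R$ be a collection of nonempty sets, called *regions*, that covers $[N]$. Let $\mathcal K$ consist of all subsets of regions, and assume $R_0\subseteq\mathcal K$. Each region has an arbitrary real *overcounting factor* $c_r$. It is convenient to put $R^+:=R\cup\{\emptyset\}$ and $c_\emptyset:=1-\sum_{r\in R}c_r$. For $s,S\subseteq[N]$ define

$$\kappa_s:=\sum_{r\in R^+:\ r\supseteq s}c_r,\qquad p(S):=\sum_{r\in R^+:\ r\cap S=\emptyset}c_r=1-\sum_{r\in R:\ r\cap S\ne\emptyset}c_r .$$

Thus $\kappa_\emptyset=p(\emptyset)=1$, and inclusion–exclusion gives

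$$p(S)=\sum_{s\subseteq S}(-1)^{|s|}\kappa_s,\qquad \kappa_s=\sum_{S\subseteq s}(-1)^{|S|}p(S).\tag{1}$$

**Definition.** The factors are *totally balanced* if $\kappa_s=1$ for all $s\in\mathcal K$, and *nondegenerate* if $\kappa_s\neq0$ for all $s\in\mathcal K$. □

The cluster variation method closes $R$ under nonempty intersections and uses the Möbius factors. These are totally balanced (Pakzad and Anantharam, 2003, Proposition 2).

A family of real tables $b=\{b_s(\mathbf x_s),\,s\in\mathcal K\}$ is *consistent* if $b_t$ is the marginal of $b_s$ whenever $t\subseteq s$. Let $\Delta$ be the polytope of consistent families of probability tables. For the totally connected collections of Pakzad and Anantharam, this is their constraint set. The *Kikuchi free energy* on $\Delta$ is

$$F(b):=-\sum_{a\in R_0}\sum_{\mathbf x_a}b_a\log\alpha_a-\sum_i\sum_{x_i}b_i\log\lambda_i-\sum_{r\in R}c_rH(b_r),\tag{2}$$

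where $H$ is entropy and $0\log0=0$.

**Definition.** Each $b\in\Delta$ lies in the relative interior of exactly one face of $\Delta$. We call $b$ *stationary* if $F(b)<\infty$ and $b$ is a critical point of $F$ on that relative interior. □

In particular, every minimizer of $F$ is stationary, whether or not it lies on the boundary.

**Problem.** Determine when a stationary point of (2) reproduces the marginals of $B^\lambda$ or the value $-\log Z(\lambda)$. □

Let $\mathcal U$ be the space of *local functions* $f=\sum_{r\in R}f_r(\mathbf x_r)$. We will use the following standard fact.

**Lemma 1.** *The pairing $\langle b,f\rangle:=\sum_r\sum_{\mathbf x_r}b_rf_r$ identifies the consistent families with the dual of $\mathcal U$. Every consistent family consists of the marginals of a signed measure on all configurations.*

*Proof.* Label one value of each variable by $0$. The indicators $1(\mathbf x_s=\mathbf y_s)$, with $s\subseteq[N]$ and $y_i\neq0$ for all $i\in s$, form a basis of all functions of $\mathbf x$. Those with $s\subseteq r$ form a basis of the functions of $\mathbf x_r$.

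For consistent $b$, assign the value $b_s(\mathbf y_s)$ to each basis function with $s\in\mathcal K$. This defines a functional on $\mathcal U$ that agrees with $b_r$ on the functions of $\mathbf x_r$. Conversely, any functional on $\mathcal U$ extends to all functions. It therefore comes from a signed measure, whose marginals are consistent. □

## 3 A Criterion for Exactness

### 3.1 Linked Sets

Call a distribution $\mu$ of $\mathbf x_S$ *indecomposable* if it is neither a point mass nor the product of its marginals on two nonempty complementary subsets of $S$. For any distribution $\mu$ of $\mathbf x_S$, put

$$g_\mu(\lambda):=\sum_{\mathbf y_S}\mu(\mathbf y_S)\prod_{i\in S}\lambda_i(y_i).$$

The next lemma is a form of the familiar fact that the factors of a multilinear polynomial involve disjoint sets of variables.

**Lemma 2.** *If $\mu$ is indecomposable, then $g_\mu$ is irreducible over $\mathbb R$ and is not a monomial. Distinct indecomposable distributions have non-proportional polynomials. Every distribution is, in a unique way, a product of indecomposable distributions and one-variable point masses.*

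*Proof.* For each $i\in S$, the polynomial $g_\mu$ is homogeneous of degree one in the group of variables $\lambda_i(\cdot)$. If $g_\mu=gg'$, both factors are homogeneous in each group, so each group occurs in exactly one of them. Scale both factors to equal $1$ at $\lambda=\mathbf 1$. Setting the variables of either factor to $1$ shows that the other is the polynomial of a marginal of $\mu$. A nontrivial factorization thus makes $\mu$ a product.

Only point masses give monomials. Since $g_\mu(\mathbf 1)=1$, proportional polynomials are equal, and so come from the same distribution. The product representation exists by repeated splitting, and it is unique by unique factorization of polynomials. □

The sets that carry the indecomposable factors are the *blocks* of the distribution. For $\mathbf x\in\Omega$, let $P_{S|\mathbf x}$ be the conditional distribution, under the normalized $P$, of the variables in $S$ given that all other variables agree with $\mathbf x$.

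**Definition.** A nonempty set $S$ is *linked at* $\mathbf x\in\Omega$ if $P_{S|\mathbf x}$ is indecomposable. It is *linked* if it is linked at some $\mathbf x\in\Omega$. □

**Lemma 3.** *Fix $\mathbf x\in\Omega$ and $T\subseteq[N]$.*

*A) Each block $C$ of $P_{T|\mathbf x}$ is linked at $\mathbf x$, and the factor on $C$ is $P_{C|\mathbf x}$.*

*B) Each subset of $T$ that is linked at $\mathbf x$ lies in exactly one block of $P_{T|\mathbf x}$.*

*C) The union of two intersecting sets linked at $\mathbf x$ is linked at $\mathbf x$.*

*Proof.* For $S\subseteq T$, we obtain $P_{S|\mathbf x}$ from $P_{T|\mathbf x}$ by conditioning on $\mathbf x_{T\setminus S}$, and this acts separately on each factor. Taking $S=C$ gives A.

If $S$ meets the sets of two different factors, then $P_{S|\mathbf x}$ is a product. If $S$ is the set of a point-mass factor, then $P_{S|\mathbf x}$ is a point mass. This gives B.

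For C, let $T$ be the union. By B both sets lie in one block, which must be $T$. □

### 3.2 Independence of Logarithms

A real analytic function on a connected open set vanishes either identically or only on a null set (Mityagin, 2020). We combine this with a classical monodromy argument.

**Lemma 4.** *Let $g_1,\dots,g_m$ be pairwise non-proportional irreducible real polynomials that are positive on the open positive orthant. Let $u_0,\dots,u_m$ be real polynomials. If $u_0+\sum_ju_j\log g_j=0$ on a subset of the orthant of positive measure, then every $u_j$ is zero.*

*Proof.* The identity holds on the whole orthant. Suppose that $u_1(a)\ne0$ at a point $a$ of the orthant. The polynomial $g_1$ divides no power of $g_2\cdots g_m$ over $\mathbb R$, and hence none over $\mathbb C$. By the Nullstellensatz there is a complex point $z$ at which $g_1$ vanishes and the other $g_j$ do not.

The identity holds in a complex neighborhood of $a$, and so on the line $a+t(z-a)$ for complex $t$ near $0$. On this line each $g_j$ is a nonzero polynomial in $t$. Continue the identity along a closed path from $0$ that avoids all their roots, winds once around $t=1$, and winds around no other root. Then $\log g_1$ changes by a nonzero multiple of $2\pi\sqrt{-1}$, while the other logarithms return to their values. Hence $u_1(a)=0$, a contradiction.

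So $u_1=0$. The same argument applies to $u_2,\dots,u_m$, and then $u_0=0$. □

### 3.3 The Main Theorem

**Theorem 5.** *For any $P$, $R$ and $\{c_r\}$ as in Section 2, the following are equivalent.*

*(i) For every linked set $S$,*
$$\sum_{r\in R:\ r\cap S\neq\emptyset}c_r=1.\tag{3}$$

*(ii) $B^\lambda(\mathbf x)=\prod_{r\in R}B^\lambda_r(\mathbf x_r)^{c_r}$ for all fields $\lambda$ and all $\mathbf x\in\Omega$.*

*(iii) $H(B^\lambda)=\sum_{r\in R}c_rH(B^\lambda_r)$ for a set of fields of positive measure.*

*All three are implied by the following.*

*(iv) The marginals of $B^\lambda$ are a stationary point of (2) for a set of fields of positive measure.*

*If $P$ is positive, all four conditions are equivalent. In that case they imply that, for every field, the true marginals are stationary with value $-\log Z(\lambda)$.*

*Proof.* For $\mathbf x\in\Omega$ and $C$ linked at $\mathbf x$, define

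$$w_{\mathbf x}(C):=\sum\big\{c_r:\ r\in R^+,\ C\text{ is a block of }P_{[N]\setminus r\,|\,\mathbf x}\big\}.$$

By Lemma 3, a set $S$ linked at $\mathbf x$ is disjoint from $r$ exactly when it lies in a block of $P_{[N]\setminus r|\mathbf x}$, and this block is unique. Hence

$$p(S)=\sum_{C\supseteq S}w_{\mathbf x}(C),$$

where $C$ runs over the sets linked at $\mathbf x$. This system is triangular with unit diagonal. Therefore (i) is equivalent to

$$w_{\mathbf x}(C)=0\quad\text{for all }\mathbf x\in\Omega\text{ and all }C\text{ linked at }\mathbf x.\tag{4}$$

Next put

$$L_{\mathbf x}(\lambda):=\sum_{r\in R}c_r\log B^\lambda_r(\mathbf x_r)-\log B^\lambda(\mathbf x)=-\sum_{r\in R^+}c_r\log B^\lambda(\mathbf x\mid\mathbf x_r).$$

A field acts separately on each factor of a product. So by Lemma 3,

$$B^\lambda(\mathbf x\mid\mathbf x_r)=\prod_C\frac{P_{C|\mathbf x}(\mathbf x_C)\prod_{i\in C}\lambda_i(x_i)}{g_{P_{C|\mathbf x}}(\lambda)},$$

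where $C$ runs over the blocks of $P_{[N]\setminus r|\mathbf x}$. Collecting terms,

$$L_{\mathbf x}(\lambda)=\sum_Cw_{\mathbf x}(C)\Big(\log g_{P_{C|\mathbf x}}(\lambda)-\sum_{i\in C}\log\lambda_i(x_i)-\log P_{C|\mathbf x}(\mathbf x_C)\Big).\tag{5}$$

By Lemma 2, we may apply Lemma 4 to the variables $\lambda_i(y)$ together with the distinct polynomials $g_\mu$ occurring in (5).

*(i) implies (ii), and (ii) implies (iii).* By (4) and (5), $L_{\mathbf x}\equiv0$, which is (ii). Taking logarithms and averaging over $B^\lambda$ gives the entropy identity for every field.

*(iii) implies (i).* Condition (iii) says that $\sum_{\mathbf x\in\Omega}P(\mathbf x)\lambda^{\mathbf x}L_{\mathbf x}(\lambda)=0$ on a set of positive measure. For an indecomposable $\mu$ on $C$, the coefficient of $\log g_\mu$ in this sum is

$$\sum_{\mathbf x\in\Omega:\ P_{C|\mathbf x}=\mu}w_{\mathbf x}(C)P(\mathbf x)\lambda^{\mathbf x}.$$

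By Lemma 4 this polynomial is zero. The monomials $\lambda^{\mathbf x}$ are distinct, so (4) holds.

*(iv) implies (i).* Let $\delta$ be a signed measure on $\Omega$ of total mass zero. For small $|t|$, the marginals of $B^\lambda+t\delta$ have a fixed pattern of zeros, so they stay in the relative interior of one face of $\Delta$. The derivative of $F$ along this line at $t=0$ is

$$\sum_{\mathbf x\in\Omega}\delta(\mathbf x)L_{\mathbf x}(\lambda).\tag{6}$$

Thus (iv) gives $L_{\mathbf x}=L_{\mathbf x'}$ on a set of positive measure, for all $\mathbf x,\mathbf x'\in\Omega$. By Lemma 4, each logarithm has the same coefficient in $L_{\mathbf x}$ as in $L_{\mathbf x'}$.

Fix $\mathbf x$ and suppose that $w_{\mathbf x}(C)\ne0$. Then $\log g_{P_{C|\mathbf x}}$ occurs in every $L_{\mathbf x'}$, so $P_{C|\mathbf x'}=P_{C|\mathbf x}$ for all $\mathbf x'\in\Omega$. This means that, under $P$, the variables in $C$ are independent of the rest and have an indecomposable distribution. Hence $C$ is a block of $P$ itself. In particular, the sets $C$ with $w_{\mathbf x}(C)\neq0$ are pairwise disjoint.

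Since $P_{C|\mathbf x}$ is not a point mass, there are $i\in C$ and $\mathbf x'\in\Omega$ with $x_i'\ne x_i$. The coefficient of $\log\lambda_i(x_i)$ is $-w_{\mathbf x}(C)$ in $L_{\mathbf x}$ and is $0$ in $L_{\mathbf x'}$. This contradiction proves (4).

Finally, let $P$ be positive and assume (ii). By Lemma 1, every direction tangent to $\Delta$ comes from a signed measure $\delta$ as above. The derivative (6) vanishes, so the true marginals are stationary. The entropy identity shows that their free energy is $-\log Z(\lambda)$. □

**Definition.** The pair $(R,c)$ is *exact for $P$* if (i)–(iii) hold. □

If $(R,c)$ is not exact for $P$, then for almost every field no stationary point equals the family of true marginals. For totally balanced factors, (1) gives (3) a topological form: the simplicial complex $\{s\in\mathcal K:s\subseteq S\}$ must have Euler characteristic one.

All our lower bounds on region size come from the following consequence.

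**Corollary 6.** *Let $(R,c)$ be exact for $P$. Let $S_1,\dots,S_m$, $m\ge1$, be sets such that the union of every nonempty subfamily is linked. Then some region with $c_r\neq0$ meets every $S_j$.*

*Proof.* By inclusion–exclusion, the sum of $c_r$ over the regions meeting every $S_j$ is $\sum_{J}(-1)^{|J|}p\big(\bigcup_{j\in J}S_j\big)$, where $J$ runs over the subsets of $\{1,\dots,m\}$. Only $J=\emptyset$ contributes, so the sum is $1$. □

## 4 Junction Trees and the Size of the Regions

### 4.1 Fully Coupled Kernels

Let $G$ be the graph on $[N]$ that joins two variables when they lie in a common member of $R_0$. A *junction tree for $G$* is a tree whose nodes are subsets of $[N]$, such that every vertex and every edge of $G$ lies in a node, and the nodes containing any given vertex form a subtree. The *treewidth* of $G$ is the least possible size of the largest node, minus one. The *table size* of a set $s$ is $\prod_{i\in s}q_i$.

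**Definition.** The kernels are *fully coupled* if they are positive and there is a configuration $\mathbf z$ at which every edge of $G$ is linked. □

Every positive pairwise model is fully coupled once its rank-one edge kernels have been split into single-variable kernels. For any $R_0$, almost all positive kernels are fully coupled. Indeed, an edge is linked at $\mathbf z$ as soon as one $2\times2$ minor of its conditional table is nonzero, and that minor is a nonzero polynomial in the kernels.

For $C\subseteq[N]$, let $\partial C$ be the set of neighbors of $C$ outside $C$.

**Corollary 7.** *For fully coupled kernels, the linked sets are the nonempty connected sets of $G$. The pair $(R,c)$ is exact if and only if*

$$\sum_{r\in R^+:\ \partial C\subseteq r,\ r\cap C=\emptyset}c_r=0\quad\text{for every nonempty connected }C.\tag{7}$$

*Proof.* If $S$ is disconnected, every $P_{S|\mathbf x}$ is a product. Let $S$ be connected. By positivity, $P_{S|\mathbf z}$ is not a point mass. If it were a product over two parts, an edge between the parts would not be linked at $\mathbf z$. So $S$ is linked at $\mathbf z$.

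By Lemma 3, the blocks of $P_{[N]\setminus r|\mathbf z}$ are therefore the components of $G-r$. The sum in (7) is $w_{\mathbf z}(C)$, and the triangular system in the proof of Theorem 5 gives the equivalence. □

At most $N(|R|+1)$ of the sums in (7) are nonempty, so the condition can be checked in polynomial time.

A *bramble* is a family of nonempty connected vertex sets, any two of which have a connected union. We use the duality theorem of (Seymour and Thomas, 1993): a graph has a junction tree with nodes of size at most $k$ if and only if, for every bramble, some set of at most $k$ vertices meets all its members.

**Theorem 8.** *Let the kernels be fully coupled.*

*A) If $(R,c)$ is exact, then some region with $c_r\ne0$ has at least $\operatorname{treewidth}(G)+1$ variables. Moreover, $G$ has a junction tree whose largest table is no larger than the largest table of a region with $c_r\neq0$.*

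*B) If $(R,c)$ is exact and nondegenerate, then $G$ has a junction tree all of whose nodes are subsets of regions. Any prescribed region can be made one of its nodes.*

*C) Every junction tree for $G$ gives an exact pair whose regions are its nonempty nodes and separators. Thus the bounds in A are sharp.*

*Proof.* Part A). Fix positive integers $m_i$ and let $k:=\max_{r\in R:\,c_r\ne0}\sum_{i\in r}m_i$. Form $G'$ by replacing each vertex $i$ with a clique $V_i$ of size $m_i$, and joining $V_i$ completely to $V_j$ for each edge $ij$.

A bramble of $G'$ projects to a bramble of $G$, all of whose nonempty unions are connected. By Corollaries 6 and 7, a region $r$ with $c_r\ne0$ meets all the projected sets. Then $\bigcup_{i\in r}V_i$ meets all the original sets. Hence $G'$ has a junction tree with nodes of size at most $k$.

Replace each node $v$ by $\{i:V_i\subseteq v\}$. Every clique of $G'$ lies in a node, and a nonempty intersection of subtrees is a subtree. The result is therefore a junction tree for $G$ whose nodes have $m$-weight at most $k$.

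Taking $m_i=1$ gives the first claim. For the second, take $m_i=\lceil M\log q_i\rceil$. There are finitely many collections of subsets of $[N]$, so one collection of nodes occurs for arbitrarily large $M$. Divide by $M$ and pass to the limit.

Part B). We prove the following by induction on $|C|$. If $C$ is nonempty and connected and $\partial C\in\mathcal K$, then the subgraph on $C\cup\partial C$ has a junction tree with nodes in $\mathcal K$ and a root containing $\partial C$.

The sum of $c_r$ over all $r\supseteq\partial C$ is $\kappa_{\partial C}\neq0$. By (7), the terms with $r\cap C=\emptyset$ sum to zero. So some region $r$ contains $\partial C$ and meets $C$. Take $v:=r\cap(C\cup\partial C)$ as the root. Each component $C'$ of $C\setminus r$ is smaller than $C$ and satisfies $\partial C'\subseteq v$. Attach to $v$ the root of the tree for each $C'$.

Every edge of the subgraph lies in $v$ or in some $C'\cup\partial C'$. A vertex that the tree for $C'$ shares with the rest lies in $\partial C'$, and hence in both $v$ and the root of that tree. So we have a junction tree, which completes the induction.

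Given any region $r_0$, attach to it in the same way the trees for the components of $G-r_0$.

Part C). A separator is the intersection of the two ends of a tree edge. Let $c_r$ be the number of nodes equal to $r$ minus the number of tree edges with separator $r$. For connected $S$, the union of the subtrees belonging to the vertices of $S$ is connected, so it is a tree. Its nodes are those that meet $S$, and its edges are those whose separators meet $S$. The left side of (3) is its number of nodes minus its number of edges, which is one. □

Pakzad and Anantharam assume that $R$ and $R_0$ have the same maximal sets. They call the collection *loop-free* if these sets are the nodes of a junction tree, and *loopy* otherwise. In their setting the criterion takes the following form.

**Proposition 9.** *Suppose that $R$ and $R_0$ have the same maximal sets. Then (3) holds for all nonempty connected $S$ if and only if $R$ is loop-free and the factors are totally balanced.*

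*Proof.* Assume (3) for connected sets. All nonempty subsets of a clique $s$ are connected, so (1) gives $\kappa_s=1$, and in particular $s\in\mathcal K$. Every member of $\mathcal K$ is a clique. Hence $\mathcal K$ is the set of all cliques and the factors are totally balanced.

If $S$ were the vertex set of a chordless cycle of length at least four, (1) would give $p(S)=1-|S|+|S|\neq0$. So $G$ is chordal, and its maximal cliques form a junction tree (Cowell et al., 1999).

Conversely, a junction tree on the maximal regions gives factors satisfying (3), by the proof of Theorem 8C. They are totally balanced by the first part. By (1), all totally balanced factors with the same $\mathcal K$ have the same function $p$. □

**Remark.** Theorem 5 and Proposition 9 contain Theorems 14 and 15 of (Pakzad and Anantharam, 2003). Under their condition on zeros, each connected $S$ is the difference set of two permitted configurations $\mathbf x,\mathbf x'$. The kernels $\alpha_a=1_{\{\mathbf x_a,\mathbf x'_a\}}$ respect the prescribed zeros and give $\Omega=\{\mathbf x,\mathbf x'\}$. So for every splitting of $S$ into two parts, some $2\times2$ minor of the unnormalized table $P_{S|\mathbf x}$ is a nonzero polynomial in the free kernel entries.

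Thus every connected set is linked for almost all kernels with the prescribed zeros. If $R$ is loopy, condition (iv) fails for these kernels. Absorbing the fields into the kernels and applying Fubini's theorem gives their conclusion. □

### 4.2 Exactness Without a Junction Tree

Nondegeneracy cannot be removed from Theorem 8B, even for generic kernels.

**Example 3.** Take positive pairwise kernels on the cycle $0,1,\dots,5$. Give the factor $+1$ to the complements of the three pairs of opposite vertices, and the factor $-1$ to $\{0,2,4\}$ and $\{1,3,5\}$. Every edge lies in a region, and $c_\emptyset=0$. Removing a region leaves isolated vertices, and each vertex is left once with each sign. So (7) holds, and

$$B=\frac{B_{\{1,2,4,5\}}\,B_{\{0,2,3,5\}}\,B_{\{0,1,3,4\}}}{B_{\{0,2,4\}}\,B_{\{1,3,5\}}}.$$

No region contains three consecutive vertices, but every junction tree for the cycle has a node that does. Indeed, after merging each node that is contained in a neighbor, a leaf has a vertex lying in no other node. That leaf contains both edges at the vertex. □

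Positivity also cannot replace full coupling in Theorem 8. The next example uses context-specific independence in the sense of (Boutilier et al., 1996).

**Example 4.** Start with a simple cubic graph on $n$ vertices and replace each edge by a path of length three. Call the result $\Gamma=(W,E)$, so that $|W|=4n$. Let $E_1$ consist of the middle edges of these paths and let $E_0:=E\setminus E_1$. Each $(W,E_m)$ is a forest, and each edge of $E_{1-m}$ joins two different components of that forest.

Use binary variables on $W$ and one more binary variable $x_*$. For $ij\in E_m$ put

$$\alpha_{\{*,i,j\}}:=1+1(x_*=m,\ x_i=x_j).$$

Apply the cluster variation method. Its regions $\{*,i,j\}$, $\{*,i\}$ and $\{*\}$ have factors $1$, $1-\deg_\Gamma(i)$ and $1+|E|-|W|$.

A point of $\Delta$ consists of $b_*$ and, for each $m$ with $b_*(m)>0$, freely chosen consistent conditional tables $b^m$ on the vertices and edges of $\Gamma$. The chain rule for entropy gives

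$$F(b)=\sum_m b_*(m)\Big(\log\frac{b_*(m)}{\lambda_*(m)}+F_m(b^m)+\sum_{e\in E_{1-m}}I(b^m_e)\Big).$$

Here $I$ is mutual information and $F_m$ is the Bethe free energy of the model on the forest $(W,E_m)$. Let $Z_m$ be the partition function of that model.

On a forest, $F_m$ has minimum $-\log Z_m$, attained only at the true marginals. The term $I(b_e^m)$ is nonnegative and vanishes only at the product table, which is the true conditional marginal on $e$. Minimizing over $b_*$ then gives $b_*(m)\propto\lambda_*(m)Z_m$.

Thus, for every field, the unique global minimizer consists of the true marginals and has value $-\log Z(\lambda)$. However, every edge of $\Gamma$ is linked, so it lies in a single kernel in any factorization of $P$. If the cubic graphs are expanders, $\Gamma$ has treewidth $\Omega(n)$ (Grohe and Marx, 2009). Every junction tree carrying $P$ then has a node of size $\Omega(N)$. □

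### 4.3 Linear Codes

We now return to Example 1. It is known that codes with cycle-free Tanner graphs have poor parameters (Etzion et al., 1999). The next bound allows arbitrary regions and arbitrary real factors.

**Corollary 10.** *Let $P$ be the indicator of a linear code of length $N$, dimension $k\ge1$ and minimum distance $d$. If $(R,c)$ is exact for $P$, then the largest size $\rho$ of a region with $c_r\neq0$ satisfies*

$$\rho\ \ge\ \frac{kd}{2N-d}.$$

*Proof.* We work at the zero codeword. The distribution $P_{T|\mathbf 0}$ is uniform on the subcode supported in $T$; let $k(T)$ be the dimension of this subcode. Then $k(T)$ is the sum of $k(C)$ over the blocks $C$ of $P_{T|\mathbf 0}$, and $k(T)\le|r|+k(T\setminus r)$ for every $r$. A set linked at $\mathbf 0$ supports a nonzero codeword, so it has at least $d$ elements.

We show by induction that $k(T)\le\rho(2|T|/d-1)$ for every $T$ linked at $\mathbf 0$. Consider the subsets of $T$ that are linked at $\mathbf 0$ and have more than $|T|/2$ elements. They intersect pairwise, so their unions are linked by Lemma 3C. By Corollary 6, a region $r$ with $|r|\le\rho$ meets all of them. Hence the blocks $C_1,\dots,C_m$ of $P_{T\setminus r|\mathbf 0}$ have size at most $|T|/2$, and

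$$k(T)\le\rho\Big(1-m+\frac2d\sum_j|C_j|\Big).$$

This is at most $\rho(2|T|/d-1)$. For $m\ge2$ use $\sum_j|C_j|\le|T|$. For $m=1$ use $|C_1|\le|T|/2$ and $|T|\ge d$. For $m=0$ use $|T|\ge d$.

Summing over the blocks of $P$, of which there is at least one, gives $k\le\rho(2N/d-1)$. □

For a binary code on a Gaussian channel, the likelihood ratios have a joint density. Suppose that the rate and the relative distance are bounded below and that the regions have size $o(N)$. Then for large $N$, with probability one, no stationary point equals the family of posterior marginals.

## 5 Errors in Individual Quantities

So far we have asked whether all the marginals are correct together. In this section $R$ and $R_0$ have the same maximal sets and the kernels are positive, as in Theorem 14 of (Pakzad and Anantharam, 2003).

Absorb the fields into the kernels and put $\theta:=\log P$, which ranges over $\mathcal U$. Write $B^\theta$, $Z(\theta)$ and

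$$F_\theta(b)=-\langle b,\theta\rangle-\sum_{r\in R}c_rH(b_r).$$

Since $\theta$ is a surjective linear function of the logarithms of the kernels, a null set of $\theta$ corresponds to a null set of kernels.

**Theorem 11.** *Suppose that $R$ is loopy or that the factors are not totally balanced.*

*A) For almost every $\theta$, no stationary point $b$ equals the family of true marginals, and none satisfies $F_\theta(b)=-\log Z(\theta)$.*

*B) Suppose also that $G$ is connected, that the factors are nondegenerate, and that $\kappa_{\{i\}}=1$ for all $i$. Fix any nonconstant $f\in\mathcal U$. For almost every $\theta$, every stationary point $b$ satisfies*

$$\langle b,f\rangle\neq\langle B^\theta,f\rangle .$$

*In particular, for almost every $\theta$, every stationary point has $b_s(\mathbf x_s)\ne B^\theta_s(\mathbf x_s)$ for all nonempty $s\in\mathcal K$ and all $\mathbf x_s$.*

The hypotheses on the factors in B hold for the cluster variation method. They also hold for pairwise reweighted Bethe approximations with nonzero edge weights.

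### 5.1 Parametrizing the Stationary Points

Let $\Phi$ be the relative interior of a face of $\Delta$. Let $N_\Phi\subseteq\mathcal U$ be the annihilator of its tangent space. For $b\in\Phi$ define

$$\Theta(b):=\sum_{r\in R}c_r\log b_r(\mathbf x_r)\in\mathcal U,$$

where the logarithm of an entry that vanishes on $\Phi$ is replaced by $0$. The derivative of $F_\theta$ in a tangent direction $\delta$ is $\langle\delta,\Theta(b)-\theta\rangle$. So $b$ is stationary for $\theta$ exactly when

$$\theta=\pi(b,\nu):=\Theta(b)+\nu\quad\text{for some }\nu\in N_\Phi .$$

The map $\pi$ is analytic on $M_\Phi:=\Phi\times N_\Phi$. By Lemma 1, this is a relatively open convex set of dimension $\dim\mathcal U$.

**Lemma 12.** *A) Let $\psi$ be analytic on $M_\Phi$, and suppose that $\pi(\{\psi=0\})$ is not null. Then $\psi\equiv0$, and $d\pi$ is invertible at some point.*

*B) Near a point where $d\pi$ is invertible, $\pi^{-1}$ defines an analytic stationary point $b(\theta)$ on a ball in $\mathcal U$. The function $D(\theta):=F_\theta(b(\theta))+\log Z(\theta)$ has derivative $\langle B^\theta-b(\theta),f\rangle$ in each direction $f$.*

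*Proof.* If $\psi\not\equiv0$, its zero set is null. A smooth map between spaces of equal dimension sends null sets to null sets. If $d\pi$ is everywhere singular, the whole image of $\pi$ is null by Sard's theorem. This proves A.

Part B follows from the inverse function theorem and the chain rule. The term involving the derivative of $b(\theta)$ vanishes by stationarity. □

*Proof of Theorem 11A.* Let $E$ be the closed set of $\theta$ for which the true marginals are stationary. Almost every $\theta$ is fully coupled. For such $\theta$, Theorem 5, Corollary 7 and Proposition 9 show that $\theta+\sum_i\log\lambda_i\notin E$ for almost every $\lambda$. By Fubini's theorem some translate of $E$ is null, so $E$ is null.

Suppose that some stationary value equals $-\log Z(\theta)$ for a non-null set of $\theta$. There are finitely many faces, so Lemma 12A applies on one of them to

$$\psi(b,\nu):=F_{\pi(b,\nu)}(b)+\log Z(\pi(b,\nu)).$$

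Then $D$ vanishes on a ball. By Lemma 12B, $b(\theta)$ consists of the true marginals throughout that ball. This contradicts the fact that $E$ is null. □

### 5.2 From One Correct Expectation to All

From now on assume the hypotheses of Theorem 11B. For positive $b\in\Delta$, let

$$Q^b:=B^{\Theta(b)}\ \propto\ \prod_{r\in R}b_r^{c_r}.$$

Let $\mathcal V$ be the space of all $f\in\mathcal U$ such that $\langle b,f\rangle=\langle Q^b,f\rangle$ for every positive $b\in\Delta$.

**Lemma 13.** *Let $f\in\mathcal U$ be nonconstant. Suppose that, for a non-null set of $\theta$, some stationary point gives the correct expectation of $f$. Then $f\in\mathcal V$.*

*Proof.* By Lemma 12A, there is a face for which

$$\langle b-B^{\Theta(b)+\nu},f\rangle=0\quad\text{on }M_\Phi\tag{8}$$

and $\pi(M_\Phi)$ has nonempty interior. If $\Phi$ is the set of positive points of $\Delta$, we are done.

Otherwise some entry $b_r(\mathbf y_r)$ vanishes on $\Phi$, so $e:=1(\mathbf x_r=\mathbf y_r)$ lies in $N_\Phi$. Differentiating (8) with respect to $\nu$ in the direction $e$ gives $\operatorname{Cov}_\theta(f,e)=0$ on $\pi(M_\Phi)$. By analyticity this holds for all $\theta$. Equivalently,

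$$\mathbb E_\theta f=\mathbb E_\theta[f\mid\mathbf x_r=\mathbf y_r].$$

Fix $i\in r$. The right side does not change when a function of $x_i$ is added to $\theta$. Hence

$$\operatorname{Cov}_\theta\big(f,1(x_i=y)\big)=0\quad\text{for all }\theta\text{ and }y.\tag{9}$$

We test (9) on two-point distributions of the kind used by Pakzad and Anantharam. Let $\mathbf x,\mathbf x'$ differ exactly on a connected set containing $i$. The local function $h:=\sum_{r'\in R}1_{\{\mathbf x_{r'},\mathbf x'_{r'}\}}$ is maximal only at $\mathbf x$ and $\mathbf x'$. So $B^{\beta h}$ tends to the uniform distribution on these two points as $\beta\to\infty$, and (9) gives $f(\mathbf x)=f(\mathbf x')$.

In particular, $f$ does not depend on $x_i$. Let $\mathbf x,\mathbf x''$ differ only at $j\ne i$, and let $S$ be the vertex set of a path from $i$ to $j$. Obtain $\mathbf x'$ from $\mathbf x''$ by changing every coordinate in $S\setminus\{j\}$. Both $S$ and $S\setminus\{j\}$ are connected and contain $i$, so $f(\mathbf x)=f(\mathbf x')=f(\mathbf x'')$. Thus $f$ is constant, a contradiction. □

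**Lemma 14.** *If $\mathcal V$ contains a nonconstant function, then the same holds for $(R,c)$ with all variables binary.*

*Proof.* For each $i$, choose a surjection $\varphi_i$ from the values of $x_i$ to $\{\pm1\}$, and a positive distribution $\omega_i(\cdot\mid m)$ on each fiber $\varphi_i^{-1}(m)$. A positive binary family $b$ lifts to the positive consistent family

$$\tilde b_s(\mathbf x_s):=b_s(\varphi(\mathbf x_s))\prod_{i\in s}\omega_i(x_i\mid\varphi_i(x_i)).$$

Since $\kappa_{\{i\}}=1$ for all $i$,

$$Q^{\tilde b}(\mathbf x)=Q^b(\varphi(\mathbf x))\prod_i\omega_i(x_i\mid\varphi_i(x_i)).$$

So for $f\in\mathcal V$, the local function

$$f'(\mathbf m):=\sum_{\mathbf x:\ \varphi(\mathbf x)=\mathbf m}f(\mathbf x)\prod_i\omega_i(x_i\mid m_i)$$

belongs to the binary space $\mathcal V$.

If $f$ is nonconstant, choose $\mathbf x,\mathbf x'$ differing only at one coordinate $j$, with $f(\mathbf x)\ne f(\mathbf x')$. Take $\varphi_i(x_i)=1$ for all $i$ and $\varphi_j(x'_j)=-1$. Let the corresponding $\omega$'s be close to point masses at these values. Then $f'$ takes values close to both $f(\mathbf x)$ and $f(\mathbf x')$, so it is nonconstant. □

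For variables with values $\pm1$, the functions $\chi_s:=\prod_{i\in s}x_i$, $s\in\mathcal K$, form a basis of $\mathcal U$. The next lemma is the main step.

**Lemma 15.** *Let the variables be binary, and let $s\in\mathcal K$ be nonempty. If $\chi_s\in\mathcal V$, then $\chi_t\in\mathcal V$ whenever $s\cup t\in\mathcal K$.*

*Proof.* Let $\Phi$ be the set of positive points of $\Delta$, so that $N_\Phi$ consists of the constants. Every consistent family $\delta$ satisfies

$$\delta_r(\mathbf x_r)=2^{-|r|}\sum_{t\subseteq r}\langle\delta,\chi_t\rangle\chi_t(\mathbf x).\tag{10}$$

At the uniform family, therefore, $d\Theta(\delta)=\sum_{\emptyset\ne t\in\mathcal K}\kappa_t\langle\delta,\chi_t\rangle\chi_t$. By nondegeneracy, $d\pi$ is invertible there. Lemma 12B gives $b(\theta)$ and $D(\theta)$ on a ball around $0$, with $b(0)$ uniform.

Put $\varepsilon(\theta):=b(\theta)-B^\theta$, regarded as a consistent family. Then $\varepsilon=-dD$ and $\varepsilon(0)=0$. Since $B^\theta=Q^{b(\theta)}$ and $\chi_s\in\mathcal V$, the derivative of $D$ along $\chi_s$ vanishes throughout the ball. So both $D$ and $\varepsilon$ are constant along segments parallel to $\chi_s$.

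The function $\Theta(b(\theta))-\theta$ is a constant. Pairing it with $b(\theta)$ shows that the constant is $F_\theta(b(\theta))$. Hence

$$\sum_{r\in R}c_r\log\big(B^\theta_r(\mathbf x_r)+\varepsilon_r(\mathbf x_r)\big)=\log B^\theta(\mathbf x)+D(\theta).\tag{11}$$

Fix a small $\theta$ and a configuration $\mathbf x$. Write $B:=B^\theta$ and $A:=\{\mathbf y:\chi_s(\mathbf y)=\chi_s(\mathbf x)\}$. As $\tau$ varies near $0$,

$$B^{\theta+\tau\chi_s}=u\,B(\cdot\mid A)+(1-u)\,B(\cdot\mid A^c),$$

where $u$ ranges over an open interval. Define the affine functions

$$\ell_r(u):=u\,B(\mathbf x_r\mid A)+(1-u)\,B(\mathbf x_r\mid A^c)+\varepsilon_r(\mathbf x_r).$$

Since $\varepsilon$ and $D$ do not depend on $\tau$, equation (11) becomes $\sum_rc_r\log\ell_r(u)=\log u+\text{const}$. Differentiating gives an identity of rational functions,

$$\sum_{r\in R}c_r\,\frac{u\,\ell_r'(u)}{\ell_r(u)}=1.\tag{12}$$

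If $r\not\supseteq s$, then at $\theta=0$ the function $\ell_r$ is the constant $2^{-|r|}$. For small $\theta$ it therefore has no zero in the closed complex unit disc. If $r\supseteq s$, then $\ell_r(u)=uB_r(\mathbf x_r)/B(A)+\varepsilon_r(\mathbf x_r)$. Its zero is

$$z_r=-B(A)\,\frac{\varepsilon_r(\mathbf x_r)}{B_r(\mathbf x_r)},$$

which lies inside the disc for small $\theta$. Integrating (12) around the unit circle gives $\sum_{r\supseteq s}c_rz_r=0$.

Put $\eta_t:=\langle\varepsilon(\theta),\chi_t\rangle$. By (10), we have shown that for all small $\theta$ and all $\mathbf x$,

$$\sum_{r\supseteq s}c_r\,\frac{2^{-|r|}}{B^\theta_r(\mathbf x_r)}\sum_{t\subseteq r}\eta_t\chi_t(\mathbf x)=0 .$$

The left side is a linear map, continuous in $\theta$, applied to the vector $(\eta_t:\ s\cup t\in\mathcal K)$. At $\theta=0$ this map is $\eta\mapsto\sum_t\kappa_{s\cup t}\eta_t\chi_t$, which is injective by nondegeneracy. It remains injective for small $\theta$, so all these $\eta_t$ vanish.

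Thus $\langle b-Q^b,\chi_t\rangle=0$ for all $b$ near the uniform family. By analyticity this holds for all positive $b$. □

*Proof of Theorem 11B.* Suppose that the claim fails. By Lemmas 13 and 14 we may assume that the variables are binary and that $\mathcal V$ contains a nonconstant function.

The map $b\mapsto Q^b$ commutes with flipping any variable, so $\mathcal V$ is invariant under flips. Signed averaging over the flips isolates each Fourier component of a function. Hence $\chi_s\in\mathcal V$ for some nonempty $s$.

By Lemma 15, $\chi_{\{i\}}\in\mathcal V$ for each $i\in s$. By the same lemma, $\chi_{\{i\}}\in\mathcal V$ implies $\chi_{\{j\}}\in\mathcal V$ for every neighbor $j$ of $i$, and $\chi_t\in\mathcal V$ for every $t\in\mathcal K$ containing $i$. Since $G$ is connected, $\mathcal V=\mathcal U$.

The stationary point $b(\theta)$ in the proof of Lemma 15 therefore consists of the true marginals on a whole ball. This contradicts part A. The last assertion follows by applying the result to the finitely many functions $1(\mathbf x_s=\mathbf y_s)$. □

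**Remark.** The assumption that $R$ and $R_0$ have the same maximal sets is needed in Theorem 11. Take generic kernels on $\{0,1\}$ and $\{1,2\}$, and use the Bethe regions of the triangle. The free energy is that of the path plus $I(b_{\{0,2\}})$. Its minimizer gives the correct partition function and single-variable marginals, although $b_{\{0,2\}}$ is wrong and (3) fails.

For enlarged regions, Theorem 5 decides whether the full family of marginals is stationary when $P$ is positive. We do not characterize exactness of the partition function alone in that setting, nor do we claim that an exact stationary point is always the global minimizer. □
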